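\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page,titletoc]{appendix}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}

\title{Limits of the variance of entropy as an error bar,\\ with an application to testing equal entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two estimates of Shannon entropy are usually compared by dividing their difference by a standard error. For $n$ independent observations of $M$ events, the first two terms of the variance expansion used by Shternshis and Mazzarisi give $\sigma^2=V/n+(M-1)/(2n^2)$, where $V$ is the variance of the log-probability. We ask whether any estimator or test can work on this scale for all distributions, and we answer the question when $M\to\infty$ and $n/M\to\infty$. First, the smallest worst-case ratio of the mean squared error to $\sigma^2$ is asymptotic to $1+\gamma^2$. Here $\gamma$ is given by an extremal problem for characteristic functions and has order $\sqrt M/(\sqrt{\ln M}\,\ln(n/M)+\ln M)$. Thus the ratio tends to one if and only if $\ln n\gg\sqrt{M/\ln M}$. No polynomial sample size keeps it bounded, even if $\sigma^2$ is replaced by the exact variance of the empirical entropy. Second, a test of equal entropies with a fixed level $\alpha<1/2$, and with power $1-\alpha$ at a bounded number of standard errors, exists if and only if $\ln n$ lies between constant multiples of $\sqrt{M/\ln M}$ and $\sqrt M$. Below this range the smallest detectable difference is asymptotic to $2\sqrt2\,\gamma$ standard errors. The same thresholds hold when the entropy is known to be within any fixed positive distance of its maximum.
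\end{abstract}

{\small\noindent\textbf{\textit{Keywords}} Variance of entropy, minimax lower bound, uniform efficiency, hypothesis testing for equal entropies, rare events}

\section{Introduction}
Differences of Shannon entropy are used to compare the diversity of two populations \cite{Hutcheson} and the predictability of prices in two periods \cite{SM}. In both cases the difference is measured in standard errors. This presumes that the standard error describes the accuracy with which entropy can be learned from the sample.

Suppose that $M$ events have probabilities $p_1,\dots,p_M$ and entropy $H$, and let $\hat H$ be the entropy of the empirical frequencies of $n$ independent observations. Basharin \cite{Basharin} found the leading term $V/n$ of the variance of $\hat H$, where $V=\sum_jp_j\ln^2p_j-H^2$. This term vanishes when the positive probabilities are equal. Adding the next term, found by Harris \cite{Harris}, gives
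\begin{equation}\label{eq:sigma}
\sigma^2(p)=\frac{V(p)}{n}+\frac{M-1}{2n^2},
\end{equation}
which never vanishes. Shternshis and Mazzarisi \cite{SM} compute a third term, estimate the variance with bias $O(n^{-4})$, and use a z-score to test the equality of two entropies. Their null hypothesis allows any common value of the entropy. They assume that every event is observed, and they use windows of length at least $n_{min}\sim M\ln M$.

The goal of this paper is to find how far this approach can be improved by a better variance formula, a better estimator, or a better test. We solve two problems. The first is \textit{to find the smallest error of an estimator in units of $\sigma(p)$, uniformly in $p$}. The second is \textit{to find the smallest number of standard errors that a valid test of equal entropies can detect}.

The closest earlier results on the first problem concern the unnormalized error. After the work of Valiant and Valiant \cite{VV}, Jiao, Venkat, Han and Weissman \cite{JVHW} and Wu and Yang \cite{WY} proved that, for $n\gtrsim M/\ln M$,
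\begin{equation}\label{eq:WY}
\inf_{\tilde H}\sup_pE_p(\tilde H-H)^2\asymp\Big(\frac{M}{n\ln M}\Big)^2+\frac{\ln^2M}{n}.
\end{equation}
The second term has the order of the largest value of $V/n$. Hence Eq.~\ref{eq:WY} rules out an error of order $\sigma(p)$ when $M\le n\ll M^2/\ln^4M$, and it gives no obstruction for longer samples. Han, Jiao and Weissman \cite{HJW} refined Eq.~\ref{eq:WY} under an upper bound on the entropy. For a fixed distribution the variance $V/n$ is attained as $n\to\infty$, and Mesner \cite{Mesner} proved this also for infinite alphabets with light tails.

Here we show that the obstruction lasts until $\ln n$ has order $\sqrt{M/\ln M}$, and that it ends there. If $\ln(n/M)\gg\sqrt{\ln M}$, Theorem~\ref{th:est} gives
\[
\inf_{\tilde H}\sup_p\frac{E_p(\tilde H-H)^2}{\sigma^2(p)}\sim1+\frac{\beta^2M}{\ln M\,\ln^2(n/M)}\qquad(M\to\infty),
\]
where $\beta$ is a positive absolute constant defined in Section~\ref{sec:pairs}.

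For the second problem, Canonne, Pote, Scarlett and Yang \cite{CPSY} study tests of $p=q$ against a given absolute difference of entropies. The null hypothesis $H(p)=H(q)$ of \cite{SM} is larger, and the z-score measures the difference in units that depend on $p$ and $q$. Theorem~\ref{th:test} determines when a bounded number of these units can be detected. For shorter samples it gives the required number with its leading constant.

\subsubsection*{The case of rare events}
The threshold has a simple informal explanation. Give a fixed fraction of the events probabilities of order $1/(n\ln M)$, and spread the remaining mass evenly over the others. About $M/\ln M$ observations fall on rare events, and $n\sigma$ has order $\sqrt{M/\ln M}\,\ln(n/M)+\sqrt M$. The rare probabilities can be changed so that $nH$ moves by order $M/\ln M$ while the data look the same. The ratio of these two quantities decreases only logarithmically in $n$.

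Several ideas in the proofs come from earlier work. Priors with matching moments go back to \cite{LNS}, and Cai and Low \cite{CL} used them to obtain a sharp constant in a Gaussian model. The scale $1/(n\ln M)$ and the use of Poisson mixtures are those of \cite{VV,JVHW,WY}. The duality between such priors and additive estimators is developed in \cite{VVlin,PW}. Our estimator starts from a variant of the harmonic-number estimators of \cite{Grassberger,Zhang,Mesner}. To compare the error with $\sigma(p)$ at every $p$, we add a variance bound that is uniform over the simplex, a bias correction that adapts to the total mass of the rare events, and priors with controlled $\sigma$ and exactly constant entropy.

\subsubsection*{Structure of the paper}
Section~\ref{sec:method} gives the definitions and the two theorems. Section~\ref{sec:window} applies them to the length of a window. Section~\ref{sec:concl} concludes. Appendix~\ref{app:props} contains the propositions, and Appendices~\ref{app:th1} and~\ref{app:th2} contain the proofs of the theorems.

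\section{Methodology}\label{sec:method}
We first fix the model and introduce an extremal problem. Then we state the results for estimation and for testing.

\subsection{Shannon entropy and the sampling model}
We use the multinomial model of Theorems 1 and 2 of \cite{SM}. There are $n$ independent observations from $p=(p_1,\dots,p_M)$, and $N_j$ is the number of occurrences of event $j$. Zero probabilities are allowed. We write $H(p)=-\sum_jp_j\ln p_j$, $\hat p_j=N_j/n$ and $\hat H=H(\hat p)$.

\textit{Throughout the paper, $M\to\infty$ and $n=n(M)$ satisfies $n/M\to\infty$.} We put
\[
L=\ln M,\qquad\ell=\ln(n/M).
\]
In the study of market efficiency the entropy is close to its maximum. To cover this case, we fix $\rho\in(0,1]$ and consider
\[
\cP_\rho=\{p:\ e^{H(p)}\ge(1-\rho)M\}.
\]
The class $\cP_1$ is the whole simplex. The class with $\rho=1-e^{-\delta}$ consists of the distributions with $H\ge\ln M-\delta$.

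\subsection{Matched pairs}\label{sec:pairs}
\begin{definition}
Two real random variables $X,Y$ form a matched pair if $E\cos(sX)=E\cos(sY)$ for $0\le s\le1$. Let
\[
\kappa(x)=\int_1^\infty\frac{1-\cos(sx)}{s^3}\,ds .
\]
For $0\le v\le\infty$, let $\omega(v)$ be the supremum of $E\kappa(X)-E\kappa(Y)$ over matched pairs with $EX^2\le v$ and $EY^2\le v$. Define
\begin{equation}\label{eq:gamma}
\beta=\sup_{0<v<\infty}\frac{\omega(v)}{\sqrt v},\qquad
\gamma=\sup_{0<v<\infty}\frac{\rho\sqrt M\,\omega(v)}{\sqrt{\rho vL\ell^2+2L^2}} .
\end{equation}
\end{definition}
The function $\omega$ does not depend on $n$, $M$ or $\rho$. Proposition~\ref{pr:omega} shows that $0<\omega(v)\le1$ for $v>0$ and that $0<\beta\le e^{-1/2}$. We bound $\gamma$ from above by using $\omega(v)\le\min(1,\beta\sqrt v)$, and from below by fixing $v$. This gives
\begin{equation}\label{eq:order}
\gamma\asymp\frac{\sqrt M}{\ell\sqrt L+L},\qquad\text{and}\qquad
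\gamma\sim\frac{\beta}{\ell}\sqrt{\frac{\rho M}{L}}\quad\text{if }\ \frac{\ell}{\sqrt L}\to\infty .
\end{equation}

\subsection{Error of an estimator in units of the standard error}
Let
\[
R=\inf_{\tilde H}\sup_{p\in\cP_\rho}\frac{E_p(\tilde H-H(p))^2}{\sigma^2(p)},
\]
where the infimum is over all estimators.

\begin{theorem}[Best accuracy of estimation]\label{th:est}
Fix $\rho\in(0,1]$, and let $M\to\infty$ and $n/M\to\infty$. Then
\[
R=(1+o(1))(1+\gamma^2).
\]
Moreover, $\Var_p(\hat H)\le(1+o(1))\sigma^2(p)$ uniformly in $p$. Hence the lower bound remains true if $\sigma^2(p)$ is replaced by the exact variance of $\hat H$.
\end{theorem}
The proof is in Appendix~\ref{app:th1}. The last statement shows that a more accurate variance formula cannot remove the term $\gamma^2$.

\begin{remark}\label{rem:rare}
The term $\gamma^2$ is caused by rare events. If it is known that $np_j\ge\ln M$ for every $j$, the estimator $T/n$ of Proposition~\ref{pr:T} has mean squared error at most $(1+o(1))\sigma^2(p)$. Thus Theorem~\ref{th:est} does not contradict \cite{SM}, where all events are assumed to appear. It measures the cost of replacing that assumption by a rule that involves only $n$ and $M$.
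\end{remark}

\subsection{Hypothesis testing}
We now have two independent samples of length $n$ from $p,q\in\cP_\rho$. Fix $\alpha\in(0,1/2)$.
\begin{definition}
The resolution $r$ is the infimum of the numbers $z>0$ for which some test, possibly randomized, has the following two properties for all $p,q\in\cP_\rho$. It rejects with probability at most $\alpha$ if $H(p)=H(q)$. It rejects with probability at least $1-\alpha$ if
\[
|H(p)-H(q)|\ge z\sqrt{\sigma^2(p)+\sigma^2(q)} .
\]
\end{definition}
For an unbiased normal statistic with known variance, the corresponding number is a constant that depends only on $\alpha$.

\begin{theorem}[Best resolution of a test]\label{th:test}
Fix $\rho\in(0,1]$ and $\alpha\in(0,1/2)$, and let $M\to\infty$ and $n/M\to\infty$. Then
\[
r\ge(1-o(1))\max\Big\{2\sqrt2\,\gamma,\ \frac{(1/2-\alpha)\,\ell}{\sqrt{M+2\ell}}\Big\}.
\]
If in addition $\ell=O(\sqrt M)$, then $r\le(2\sqrt2+o(1))\gamma+O(1)$.
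\end{theorem}
The proof is in Appendix~\ref{app:th2}.

\section{Application: the length of the window}\label{sec:window}
Since $\ln n=\ell+L$ and $L=o(\sqrt{M/L})$, the two theorems and Eq.~\ref{eq:order} give the following statement.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:test}, without the additional condition on $\ell$:
\begin{enumerate}
\item[(a)] $R\to1$ if and only if $\ln n/\sqrt{M/\ln M}\to\infty$. If this ratio tends to $c\in(0,\infty)$, then $R\to1+\rho\beta^2/c^2$. If it tends to $0$, then $R\to\infty$ and $r\sim2\sqrt2\,\gamma\to\infty$.
\item[(b)] The resolution $r$ is bounded if and only if there are constants $c,C>0$ such that, for all large $M$,
\[
c\sqrt{M/\ln M}\le\ln n\le C\sqrt M .
\]
\end{enumerate}
\end{corollary}

At the minimal length $n_{min}\sim M\ln M$ of \cite{SM}, the best test needs a difference of order $\sqrt M/\ln M$ standard errors. If $n$ is any fixed power of $M$ greater than the first, it still needs order $\sqrt M/(\ln M)^{3/2}$. For independent blocks of length $k$ over four symbols we have $M=4^k$. A bounded resolution then requires $n\ge\exp(c\,2^k/\sqrt k)$, which is doubly exponential in $k$.

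The upper limit in Corollary~\ref{cor}(b) has a different cause. One unseen event of probability about $1/n$ contributes about $\ell/n$ to the entropy. When $\ell\gg\sqrt M$, this exceeds the standard error of a distribution very close to uniform, and a valid test must allow for it. More data do not hurt, but the unit $\sigma$ shrinks faster than the detectable difference.

\begin{remark}
The harmonic estimator of \cite{Zhang,Mesner} does not reach the threshold of Corollary~\ref{cor}(a). Its bias is $-\sum_jp_j\sum_{k\ge n}(1-p_j)^k/k$. If half of the events have probability $1/n$ and the others are equiprobable, the bias has order $M/n$, while $\sigma^2\asymp M\ell^2/n^2$. So on $\cP_1$ this estimator needs $\ln n\gtrsim\sqrt M$ for a bounded ratio.
\end{remark}

\section{Conclusions and discussion}\label{sec:concl}
We have found, to first order, the best uniform accuracy of entropy estimation in units of the standard error of Eq.~\ref{eq:sigma}. We have also found the sample sizes at which a test of equal entropies can detect a bounded number of standard errors. Both tasks require $\ln n$ of order at least $\sqrt{M/\ln M}$. With shorter windows, a procedure must either restrict the rare events, as in Remark~\ref{rem:rare}, or allow for more than a fixed multiple of the standard error. The test in Appendix~\ref{app:th2} estimates the necessary allowance from the data.

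The results are asymptotic and concern the worst case over independent observations. They give no numerical conclusion for a particular alphabet such as $M=256$, and they do not cover the overlapping blocks used in the empirical part of \cite{SM}. The constant $\beta$ is characterized by Eq.~\ref{eq:gamma}, but we have no closed form for it.

\begin{appendices}
\section{List of propositions}\label{app:props}
We need six propositions. Put $\lambda=n/M$, $\theta_j=np_j$ and $\Lambda=ne^{-H}\in[\lambda,n]$. Then
\[
W=W(p):=n^2\sigma^2(p)=\sum_j\theta_j\ln^2(\Lambda/\theta_j)+\frac{M-1}{2}.
\]
Statements that involve $M$ hold for all large $M$, uniformly in $p$. The constants $c,C>0$ may depend on the fixed parameters, but not on $n$, $M$ or $p$. We write $H_b$ for the binary entropy, $h_k=\sum_{i=1}^k1/i$, and $\Delta g(k)=g(k+1)-g(k)$. Let $N_j'$ be binomial with parameters $(n-1,p_j)$.

We use two standard inequalities:
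\begin{gather}
\TV\big(\mathrm{Bin}(n,u),\mathrm{Poi}(nu)\big)\le u,\label{eq:BH}\\
\Var\sum_jg(N_j)\le\sum_j\theta_jE\big[\Delta g(N_j')\big]^2.\label{eq:ES}
\end{gather}
The first is in \cite{BH}. The second is the Efron--Stein inequality \cite{ES}: given $n-1$ observations, the last one adds $\Delta g(N_j')$ to the sum with probability $p_j$.

\begin{proposition}\label{pr:omega}
\begin{enumerate}
\item[(a)] For every $y\ge1$, $\ 0\le\kappa(x)\le y^{-2}+\frac12x^2\ln y$.
\item[(b)] For $0<v\le\infty$, the value $\omega(v)$ is unchanged if only pairs with all moments finite are allowed. For such a pair, $EX^2=EY^2$ and
\[
E\,Y^2\ln Y^2-E\,X^2\ln X^2=4\big(E\kappa(X)-E\kappa(Y)\big).
\]
\item[(c)] The function $\omega$ is positive, nondecreasing and continuous on $(0,\infty]$. Also $\omega\le1$, and $\omega(v)\le\frac v4\ln\frac{4e}{v}$ for $v\le4$. In particular, $0<\beta\le e^{-1/2}$.
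\end{enumerate}
\end{proposition}
\begin{proof}
(a) Bound $1-\cos(sx)$ by $s^2x^2/2$ for $s\le y$ and by $2$ for $s>y$.

(b) Fix an even Schwartz function $\chi$ with $0\le\chi\le\chi(0)=1$ whose Fourier transform is nonnegative and supported in $[-1,1]$. The normalized square of the transform of a smooth even nonnegative bump is an example. For $0<\eta<1$, let $X_\eta$ equal $(1-\eta)X$ with conditional probability $\chi(\eta X)$, and $0$ otherwise. Define $Y_\eta$ in the same way. Then
\[
E\cos(sX_\eta)=E\big[1-\chi(\eta X)+\chi(\eta X)\cos(s(1-\eta)X)\big].
\]
For $0\le s\le1$, the function in brackets is an integral of cosines with frequencies in $[0,1]$. So $(X_\eta,Y_\eta)$ is matched. All its moments are finite, and its second moments have not increased. Since $\kappa$ is bounded and continuous, $E\kappa(X_\eta)\to E\kappa(X)$ as $\eta\to0$, and likewise for $Y$.

Equality of the second moments follows by differentiating twice at $s=0$. The substitution $y=s|x|$ gives, for an absolute constant $c_0$,
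\[
\kappa(x)+\int_0^1\frac{1-\cos(sx)-s^2x^2/2}{s^3}\,ds=c_0x^2-\tfrac14x^2\ln x^2 .
\]
The integral has the same expectation at $X$ and at $Y$, which proves the identity.

(c) Let $\psi\ge0$ be the characteristic function of the density proportional to $\chi$. The densities proportional to $\chi(x)(1\mp\cos2x)$ have characteristic functions $\psi(s)\mp\frac12[\psi(s-2)+\psi(s+2)]$. They form a matched pair with value $\int_1^3\psi(s-2)s^{-3}ds>0$. Mixtures of matched pairs are matched, so $\omega$ is concave. It is nondecreasing by definition, hence positive and continuous on $(0,\infty)$. Continuity at $\infty$ follows from (b). The upper bounds follow from (a) with $y=1$ and $y=2/\sqrt v$. After division by $\sqrt v$, their maximum is $e^{-1/2}$, attained at $v=4/e$.
\end{proof}

From now on we fix $v_0\in(0,1)$ such that
\begin{equation}\label{eq:v0}
\omega(v)\le v+\frac v4\ln\frac4v\le\omega(1)\sqrt v\qquad(0<v\le v_0).
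\end{equation}
Let $\mathcal G$ be the space of functions
\begin{equation}\label{eq:G}
G(x)=c_Gx^2+\int_{[0,1]}\cos(sx)\,\nu_G(ds),
\end{equation}
where $c_G$ is real and $\nu_G$ is a finite signed measure. A \textit{bracket} for a function $f$ is a triple $(G,a,b)$ with $G\in\mathcal G$ and $a,b\ge0$ such that $G(x)\le f(x)\le G(x)+a+bx^2$ for all real $x$.

\begin{proposition}\label{pr:bracket}
For every $\eps>0$ there is a finite family of brackets for $\kappa$ such that $\min(a+bv)\le(1+\eps)\omega(v)$ for all $v\ge v_0$, where the minimum is over the family.
\end{proposition}
\begin{proof}
Fix $v\in[v_0,\infty]$. Let $\mathcal G_0$ consist of the functions $\int_0^1\cos(sx)u(s)ds$ with $u$ integrable. These functions and $\kappa_0=\kappa-\frac12$ are continuous and vanish at infinity. The pairs $(P_+,P_-)$ of sub-probability measures with second moments at most $v$ form a convex weak-$*$ compact set. The integral below is affine and continuous in each argument, so the minimax theorem \cite{Sion} gives
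\[
\sup_{P_+,P_-}\ \inf_{G\in\mathcal G_0}\int(\kappa_0-G)\,d(P_+-P_-)=\inf_{G\in\mathcal G_0}\ \sup_{P_+,P_-}\int(\kappa_0-G)\,d(P_+-P_-).
\]
On the left, the infimum is $-\infty$ unless the cosine transforms of $P_\pm$ agree on $[0,1]$. In that case the masses are equal, and adding the same atom at $0$ produces a matched pair. So the left side equals $\omega(v)$.

Hence there is $G\in\mathcal G_0$ with $\psi_+(v)+\psi_-(v)<(1+\eps)\omega(v)$, where $\psi_\pm(w)$ is the supremum of $\pm\int(\kappa_0-G)dP$ over sub-probability measures with second moment at most $w$. The functions $\psi_\pm$ are nonnegative, bounded, concave and nondecreasing. Therefore $\psi_\pm(w)\le a_\pm+b_\pm w$ for some $a_\pm,b_\pm\ge0$, with equality at $w=v$. For $v=\infty$ we take $b_\pm=0$ and $a_\pm=\psi_\pm(\infty)$. Point masses show that $\pm(\kappa_0-G)(x)\le a_\pm+b_\pm x^2$. Thus
\[
\big(G+\tfrac12-a_--b_-x^2,\ \ a_++a_-,\ \ b_++b_-\big)
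\]
is a bracket for $\kappa$. By the continuity of $\omega$, it satisfies the required inequality in a neighbourhood of $v$. Finitely many such neighbourhoods cover the compact set $[v_0,\infty]$.
\end{proof}

\begin{proposition}\label{pr:T}
Let $F(\theta)=\int_1^\infty e^{-\theta y}y^{-2}dy\le e^{-\theta}$, and put
\[
T=nh_n+M-1-\sum_jN_jh_{N_j},\qquad B=\sum_jF(\theta_j).
\]
\begin{enumerate}
\item[(a)] If $|\Delta g(k)|\le K/(k+1)$ for all $k\ge0$, then $\Var\sum_jg(N_j)\le CK^2W/\ell^2$.
\item[(b)] $|ET-nH-B|\le1$.
\item[(c)] $\Var T\le(1+o(1))W$ and $\Var(n\hat H)\le(1+o(1))W$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) If $\theta_j\le\sqrt\lambda$, then $\ln(\Lambda/\theta_j)\ge\ell/2$. Otherwise $1/\theta_j\le\lambda^{-1/2}\le C/\ell^2$. Therefore
\begin{equation}\label{eq:small}
\sum_j\frac{\theta_j}{(1+\theta_j)^2}\le\frac{CW}{\ell^2}.
\end{equation}
For $N\sim\mathrm{Bin}(m,u)$, a shift of the summation index gives
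\begin{equation}\label{eq:inverse}
E\frac1{(N+1)\cdots(N+i)}\le\min\Big\{1,\ \frac1{(m+1)\cdots(m+i)\,u^i}\Big\}.
\end{equation}
So $E(N_j'+1)^{-2}\le\min(1,2/\theta_j^2)$, and (a) follows from Eqs.~\ref{eq:ES} and~\ref{eq:small}.

(b) Let $\delta_j=\int_{p_j}^1(1-t)^{n-1}t^{-1}dt$ for $p_j>0$. The formula $h_k=\int_0^1[1-(1-y)^k]y^{-1}dy$ gives the known identity (see \cite{Mesner})
\begin{equation}\label{eq:harm}
Eh_{N_j'}=\int_0^{p_j}\frac{1-(1-t)^{n-1}}{t}\,dt=h_{n-1}+\ln p_j+\delta_j .
\end{equation}
Also $EN_jh_{N_j}=\theta_jEh_{N_j'+1}=\theta_jEh_{N_j'}+1-(1-p_j)^n$. Summing and integrating by parts, we get
\[
ET-nH=\sum_j\big[(1-p_j)^n-\theta_j\delta_j\big]=\sum_jp_j\int_{p_j}^1\frac{(1-t)^n}{t^2}\,dt,
\]
where a term with $p_j=0$ is read as $1=F(0)$. For $p_j>0$ we have $F(\theta_j)=p_j\int_{p_j}^\infty e^{-nt}t^{-2}dt$. Since $0\le e^{-nt}-(1-t)_+^n\le nt^2e^{-nt}$, the $j$-th term differs from $F(\theta_j)$ by at most $p_j$.

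(c) We use the Hoeffding decomposition of $T$ as a function of the observations $Z_1,\dots,Z_n$. The first and second differences of $kh_k$ are $h_k+1$ and $1/(k+1)$. By Eq.~\ref{eq:harm}, $E[T\mid Z_1=j]$ equals $\ln(\Lambda/\theta_j)-\delta_j$ plus a constant. So the terms of order one have total variance at most
\[
\Big(\sqrt{nV}+\big(\textstyle\sum_j\theta_j\delta_j^2\big)^{1/2}\Big)^2 .
\]
Since $\delta_j\le\int_{\theta_j/2}^\infty e^{-y}y^{-1}dy$, we have $\theta_j\delta_j^2\le C\sqrt{\theta_j}/(1+\theta_j)$. The Cauchy--Schwarz inequality and Eq.~\ref{eq:small} give $\sum_j\theta_j\delta_j^2\le C\sqrt{MW}/\ell=o(W)$. Thus these terms contribute at most $nV+o(W)$.

Let $E_i$ denote integration over $Z_i$. The terms of order at least two have total variance at most $\binom n2E[(I-E_1)(I-E_2)T]^2$, because a term of order $i$ is counted $\binom i2$ times in this expression. Let $N_j''$ be the counts of $Z_3,\dots,Z_n$. Given these observations, $T$ is a function of $Z_1$ plus a function of $Z_2$ minus $1\{Z_1=Z_2\}/(N''_{Z_1}+1)$. The projection $(I-E_1)(I-E_2)$ removes the first two summands. So the contribution is at most
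\[
\binom n2\sum_jp_j^2\,E(N_j''+1)^{-2}\le\sum_j\Big[\frac12+\frac32\min(\theta_j^2,\theta_j^{-1})\Big]\le\frac M2+\frac{CW}{\ell^2}.
\]
Here we used $\frac1{(k+1)^2}\le\frac1{(k+1)(k+2)}+\frac3{(k+1)(k+2)(k+3)}$ and Eqs.~\ref{eq:inverse} and~\ref{eq:small}. This proves the bound for $T$.

Finally, $n\hat H-T$ is a constant plus $\sum_jg(N_j)$, where $g(k)=k(h_k-\ln k-c_E)$, $g(0)=0$, and $c_E$ is Euler's constant. Since $g(k)=\frac12+O(1/k)$, part (a) gives $\Var(n\hat H-T)=o(W)$.
\end{proof}

The next proposition encloses the bias $B$ between two quantities that can be estimated.

\begin{proposition}\label{pr:bias}
Fix $\eps\in(0,1/4)$. There are functions $B_\pm$ of $p$ and statistics $\hat B_\pm$ such that, uniformly on $\cP_\rho$,
\[
B_-\le B\le B_+,\qquad d:=\frac{B_+-B_-}{2}\le(1+7\eps)\gamma\sqrt W+1,\qquad E(\hat B_\pm-B_\pm)^2=o\big((1+\gamma^2)W\big).
\]
\end{proposition}
\begin{proof}
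Put $\tau=2(1-\eps)\sqrt L$.

\textit{Step 1: splitting the frequencies.} The Fourier transform of the Gaussian density gives
\[
e^{\eps\theta}F(\theta)=\int_{1-\eps}^\infty\frac{e^{-t\theta}\,dt}{(t+\eps)^2}=\int_0^\infty\cos(s\sqrt\theta)\,f(s)\,ds,\qquad
f(s)=\int_{1-\eps}^\infty\frac{e^{-s^2/(4t)}}{\sqrt{\pi t}}\,\frac{dt}{(t+\eps)^2}.
\]
Here $f$ is a probability density on $(0,\infty)$. For $t>0$ we have $t^{-2}-t^{-3}\le1\{t\ge1-\eps\}(t+\eps)^{-2}\le t^{-2}$. Integrating these bounds gives $4s^{-3}-24s^{-5}\le f(s)\le4s^{-3}$. With $x=\tau\sqrt\theta$ we can therefore write
\begin{equation}\label{eq:split}
e^{\eps\theta}F(\theta)=G_0(x)-4\tau^{-2}\kappa_\tau(x),
\end{equation}
where
\[
G_0(x)=1-\int_0^\tau\Big(1-\cos\frac{sx}\tau\Big)f(s)\,ds,\qquad
\kappa_\tau(x)=\frac{\tau^2}4\int_\tau^\infty\Big(1-\cos\frac{sx}\tau\Big)f(s)\,ds .
\]
We have $G_0\in\mathcal G$ and $0\le(1-6\tau^{-2})\kappa\le\kappa_\tau\le\kappa\le1$.

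\textit{Step 2: brackets for $\kappa_\tau$.} Let $\mathcal B$ contain $(G-6\tau^{-2},a+6\tau^{-2},b)$ for each bracket $(G,a,b)$ of Proposition~\ref{pr:bracket}. Let it also contain $(0,4^{-i},\frac14\ln4^i)$ for $0\le i\le\lceil L\rceil$. By Step 1 and Proposition~\ref{pr:omega}(a), all these triples are brackets for $\kappa_\tau$. Put
\[
\bar\omega(v)=\frac{\gamma\sqrt{\rho vL\ell^2+2L^2}}{\rho\sqrt M}\ \ge\ \omega(v).
\]
We claim that
\begin{equation}\label{eq:min}
\min_{\mathcal B}(a+bv)\le(1+2\eps)\bar\omega(v)+1/M\qquad(v\ge0).
\end{equation}
For $v\ge v_0$ this follows from Proposition~\ref{pr:bracket}, since $6\tau^{-2}\le\eps\omega(v_0)$. For $v<v_0$, take the least $i$ with $4^{-i}\le\max(v,1/M)$. Then $a+bv\le1/M+v+\frac v4\ln\frac4v$. Now use Eq.~\ref{eq:v0} and $\omega(1)\sqrt v\le\bar\omega(1)\sqrt v\le\bar\omega(v)$.

\textit{Step 3: the enclosure.} Write $S[G]=\sum_je^{-\eps\theta_j}G(\tau\sqrt{\theta_j})$, and define
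\[
B_+=\min_{\mathcal B}S[G_0-4\tau^{-2}G],\qquad B_-=\max_{\mathcal B}S[G_0-4\tau^{-2}(G+a+bx^2)].
\]
By Eq.~\ref{eq:split}, $B_-\le B\le B_+$. Moreover, $d\le2\tau^{-2}\min_{\mathcal B}(aS[1]+bS[x^2])$.

Suppose that exactly $m$ events have $\theta_j\le\sqrt\lambda$. Their total probability is some $u\le\lambda^{-1/2}$, and
\[
H\le H_b(u)+u\ln M+(1-u)\ln(M-m).
\]
On $\cP_\rho$ this forces $m\le(\rho+o(1))M$. Hence $S[1]\le(\rho+o(1))M$. We apply Eq.~\ref{eq:min} with $v=S[x^2]/(\rho M)$ and use $\tau^2\le4L$. This gives
\[
d\le(1+o(1))\frac{1+2\eps}{(1-\eps)^2}\,\gamma\,\Big(\ell^2\sum_j\theta_je^{-\eps\theta_j}+\frac M2\Big)^{1/2}+o(1).
\]
If $\theta_j\le\ell$, then $\ln(\Lambda/\theta_j)\ge\ell-\ln\ell$. Otherwise $\ell^2\theta_je^{-\eps\theta_j}\le\ell^3e^{-\eps\ell}=o(1)$. So the expression under the root is at most $(1+o(1))W$. Since $(1+2\eps)/(1-\eps)^2<1+7\eps$, the bound on $d$ follows.

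\textit{Step 4: estimation.} For $G\in\mathcal G$, the function $G(\tau\sqrt z)$ is entire. Define $g$ by
\[
\sum_{k\ge0}g(k)\frac{z^k}{k!}=e^{(1-\eps)z}G(\tau\sqrt z),
\]
and put $\hat S[G]=\sum_jg(N_j)$. If $N\sim\mathrm{Poi}(\theta)$, then $Eg(N)=e^{-\eps\theta}G(\tau\sqrt\theta)$.

Let $G(x)=\cos(sx)$ with $0\le s\le1$, so that $g(0)=1$, and let $k\ge1$. On the circle $|z|=k/(1-\eps)$ put $y=|\operatorname{Im}\sqrt z|$. Then $\operatorname{Re}z=|z|-2y^2$, and the generating function is bounded in modulus by
\[
e^{k-2(1-\eps)y^2+\tau y}\le e^{k+\tau^2/(8(1-\eps))}=e^kM^{(1-\eps)/2}.
\]
Cauchy's estimate and $k!\le e\sqrt k\,(k/e)^k$ give $|g(k)|\le e\sqrt k\,(1-\eps)^kM^{(1-\eps)/2}$. For $G(x)=x^2$ we have $g(k)=\tau^2k(1-\eps)^{k-1}$.

The definition of $B_\pm$ involves $O(L)$ functions from $\mathcal G$. In their representations in Eq.~\ref{eq:G}, the coefficient $c_G$ and the total variation of $\nu_G$ are bounded by a constant. So for each of them $|g(k)|\le CM^{(1-\eps)/2}/(k+1)$. By Eq.~\ref{eq:BH}, the bias of $\hat S[G]$ is at most $2\sup|g|\sum_jp_j\le CM^{(1-\eps)/2}$. By Proposition~\ref{pr:T}(a), its variance is at most $CM^{1-\eps}W/\ell^2$.

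Define $\hat B_\pm$ by replacing $S$ with $\hat S$. The squared error of a minimum or a maximum is at most the sum of the squared errors. Hence
\[
E(\hat B_\pm-B_\pm)^2\le CLM^{1-\eps}(1+W/\ell^2).
\]
This is $o((1+\gamma^2)W)$, because $W\ge(M-1)/2$ and $\gamma^2\ge cM/(L\ell)^2$.
\end{proof}

We now construct the distributions used in both lower bounds.

\begin{proposition}\label{pr:priors}
Fix $\eps\in(0,1/4)$ and let $m=\lfloor(1-\eps)\rho M\rfloor$. There are numbers $\mu\asymp D\asymp M/L$ such that $W_*=\mu\ell^2+M/2$ satisfies $D\ge(1-3\eps)\gamma\sqrt{W_*}$, and there are priors $\Pi_{\pm,t}$ on $\cP_\rho$ with the following properties, uniformly in $t\in[1/2,1]$.
\begin{enumerate}
\item[(a)] Under $\Pi_{\pm,t}$, almost surely, $p_{m+1}=\dots=p_M$, $\ W(p)\le(1+o(1))W_*$, and $nH(p)$ equals a constant $\Phi_\pm(t)$.
\item[(b)] $\Phi_+(t)-\Phi_-(t)=2Dt$ and $\Phi_\pm'(t)=\mu(\ell+\ln L+O(1))$.
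\item[(c)] Under each of $\Pi_{+,t}$ and $\Pi_{-,t}$, the marginal law of $(N_1,\dots,N_m)$ is within $o(1)$ in total variation of the same law $Q_t$. The family $Q_t$ is smooth in $t$, with Fisher information at most $\mu/t$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{Step 1: choice of a pair.} Let $\Gamma(J,v)=\rho\sqrt MJ/\sqrt{\rho vL\ell^2+2L^2}$. This function decreases in $v$, while $\sqrt v\,\Gamma(J,v)$ increases. By Eq.~\ref{eq:v0}, $\Gamma(\omega(v),v)\le\Gamma(\omega(1),1)$ for $v\le v_0$. So $\gamma=\sup_{v\ge v_0}\Gamma(\omega(v),v)$. By Proposition~\ref{pr:omega}(c), there is a finite set of points $v_i$ such that every $v\ge v_0$ has some $v_i\le v$ with $\omega(v_i)\ge(1-\eps/2)\omega(v)$. For each $v_i$ we choose a pair with all moments finite whose value is at least $(1-\eps/2)\omega(v_i)$.

For every $M$, one of these pairs, say $(X_+,X_-)$, satisfies $\Gamma(J,v)\ge(1-\eps)\gamma$. Here $J=E\kappa(X_+)-E\kappa(X_-)>0$ and $v=EX_\pm^2>0$. The list of pairs is finite, so the constants below do not depend on which one is used.

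In this proof put $\tau^2=4(1+\eps)L$ and $K=M^{\eps/10}$. Let $\xi_\pm$ equal $X_\pm^2/\tau^2$ with probability $1-K^{-3}$. Otherwise let it be exponential with mean $K$. Define
\[
\mu=mE\xi_+=mE\xi_-\sim\frac{mv}{\tau^2},\qquad D=\frac{2mJ(1-K^{-3})}{\tau^2}.
\]
Then $D/\sqrt{W_*}\ge(1-o(1))\frac{1-\eps}{1+\eps}\Gamma(J,v)\ge(1-3\eps)\gamma$.

\textit{Step 2: Poisson mixtures.} Let $Q_{\pm,t}$ be the law of $m$ independent variables with the mixed law $\mathrm{Poi}(t\xi_\pm)$. We show that $\TV(Q_{+,t},Q_{-,t})\to0$. By thinning, it is enough to take $t=1$.

Let $P_k(w)=e^{-w^2}w^{2k}/k!$. For $|z|<1$ we have $\sum_kP_k(w)z^k=e^{-(1-z)w^2}$. The Fourier transforms in $w$ therefore satisfy
\[
\sum_k\widehat P_k(s)z^k=\sqrt{\frac{\pi}{1-z}}\,\exp\Big(-\frac{s^2}{4(1-z)}\Big).
\]
In the unit disc $\operatorname{Re}\frac1{1-z}\ge\frac12$, and the averages of $|1-z|^{-1/2}$ over circles centred at $0$ are bounded. Cauchy's formula, with the radius tending to $1$, gives $|\widehat P_k(s)|\le Ce^{-s^2/8}$ for all $k$.

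Let $q_\pm(k)$ be the probability that $\mathrm{Poi}(\xi_\pm)$ equals $k$. The cosine transforms of $X_\pm/\tau$ agree for $|s|\le\tau$. So Fourier inversion gives
\[
|q_+(k)-q_-(k)|\le Ce^{-\tau^2/8}=CM^{-(1+\eps)/2}.
\]
The exponential component yields a geometric count with mean $K$. Hence $q_\pm(k)\ge cK^{-4}$ for $k\le K$. This component cancels in $q_+-q_-$, and therefore
\[
\sum_k\big(\sqrt{q_+(k)}-\sqrt{q_-(k)}\big)^2\le CK^5M^{-1-\eps}+\sum_\pm P\big(\mathrm{Poi}(X_\pm^2/\tau^2)>K\big)=o(1/M).
\]
The last step uses Markov's inequality with a sufficiently high moment. The squared Hellinger distance is subadditive over products, so $\TV(Q_{+,1},Q_{-,1})\to0$.

We set $Q_t=Q_{+,t}$. Its probabilities are smooth in $t$. Its Fisher information is at most that of the experiment in which the mixing variables are also observed, which equals $\mu/t$.

\textit{Step 3: making the entropy constant.} Fix a sign, let $\xi_1,\dots,\xi_m$ be independent copies of $\xi_\pm$, and put
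\[
\Sigma_i=\sum_{j\le m}\xi_j\ln^i(\tau^2\xi_j),\qquad i=0,1,2 .
\]
The means of these sums are $O(\mu)$, and $E\Sigma_0=\mu$. The variances of $\Sigma_0$ and $\Sigma_1$ are $O(M/\tau^4)=O(\mu^2/M)$. Hence the event
\[
\mathcal E=\Big\{|\Sigma_0-\mu|+|\Sigma_1-E\Sigma_1|\le\mu L^{1/4}M^{-1/2},\ \ \Sigma_2\le\mu L^{1/4}\Big\}
\]
has probability $1-o(1)$. On $\mathcal E$ we have $\Sigma_0/n\to0$. For $t\in[1/4,2]$, define $p(t)$ by $p_j=t\xi_j/n$ for $j\le m$, with the remaining mass divided equally among the other events. Put $\ell_*=\ln\frac{n\tau^2}{M-m}=\ell+\ln L+O(1)$. A direct computation gives $nH(p(t))=\Phi(t,\Sigma_0,\Sigma_1)$, where
\[
\Phi(t,\Sigma_0,\Sigma_1)=n\ln(M-m)+t\Sigma_0(\ell_*-\ln t)-t\Sigma_1-(n-t\Sigma_0)\ln(1-t\Sigma_0/n).
\]
Define $\Phi_\pm(t)=\Phi(t,\mu,E\Sigma_1)$. Proposition~\ref{pr:omega}(b) gives $\Phi_+(t)-\Phi_-(t)=2Dt$. Also,
\[
\partial_t\Phi=\Sigma_0\big(\ell_*-\ln t+\ln(1-t\Sigma_0/n)\big)-\Sigma_1=\Sigma_0(\ell_*+O(1)),
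\]
both on $\mathcal E$ and at $(\mu,E\Sigma_1)$. This proves (b).

On $\mathcal E$ we have $|\Phi(t,\Sigma_0,\Sigma_1)-\Phi_\pm(t)|\le C\ell_*\mu L^{1/4}M^{-1/2}$. So for every $t\in[1/2,1]$ there is a unique $t'\in[1/4,2]$ with
\[
nH(p(t'))=\Phi_\pm(t),\qquad\text{and}\qquad|t'-t|\le CL^{1/4}M^{-1/2}.
\]
Let $\Pi_{\pm,t}$ be the law of $p(t')$ conditional on $\mathcal E$. Since $\ell_*\to\infty$, we have $\Phi_\pm(t)\ge n\ln(M-m)$. Thus this prior is carried by $\cP_\rho$.

\textit{Step 4: the standard error and the data.} A variance is at most the second moment about any point. Taking the point $\ln p_M$, we get
\[
nV(p(t'))\le t'\sum_{j\le m}\xi_j\big(\ell_*-\ln(\tau^2\xi_j)+O(1)\big)^2 .
\]
By Minkowski's inequality, $\sqrt{nV}\le(1+o(1))\sqrt\mu\,(\ell+CL^{1/8})$. Since $\sqrt\mu\,L^{1/8}=o(\sqrt M)$, this gives $W\le(1+o(1))W_*$ and completes (a).

Fix $(\xi_j)\in\mathcal E$. Given their sum, $(N_1,\dots,N_m)$ and independent $\mathrm{Poi}(t'\xi_j)$ variables have the same multinomial law. By Eq.~\ref{eq:BH}, the two vectors are therefore within $t'\Sigma_0/n=o(1)$ in total variation. Replacing $t'$ by $t$ costs a squared Hellinger distance of at most $\Sigma_0(\sqrt{t'}-\sqrt t)^2=O(L^{-1/2})$. Removing the conditioning on $\mathcal E$ costs $o(1)$ and yields $Q_{\pm,t}$. Step 2 now gives (c).
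\end{proof}

Under all these priors, the conditional law of the sample given $(N_1,\dots,N_m)$ is the same, because $p_{m+1}=\dots=p_M$. In the lower bounds we may thus replace an estimator or a test function by its conditional expectation given these counts. We extend it by a constant to vectors whose sum exceeds $n$.

\begin{proposition}\label{pr:scale}
Assume that $\ell=O(\sqrt M)$, and let $\hat W=nV(\hat p)+M$. For every $\eta>0$ there is $C$ such that $P(W/C\le\hat W\le CW)\ge1-\eta$ for all $p$.
\end{proposition}
\begin{proof}
Let $U=\sum_jg(N_j)$, where $g(k)=k\ln^2(k/\Lambda)$ and $g(0)=0$. Then $U=nV(\hat p)+n(\hat H-H)^2$. The bias $H-E\hat H$ is the expected relative entropy of $\hat p$ with respect to $p$. It is at most the expected $\chi^2$ divergence, hence at most $M/n$. With Proposition~\ref{pr:T}(c), this gives $En(\hat H-H)^2\le M/\lambda+2W/n=o(W)$.

Next, $EU=\sum_j\theta_jE\ln^2((N_j'+1)/\Lambda)$. We use Minkowski's inequality, the bound $\ln^2y\le y-2+1/y$, and Eq.~\ref{eq:inverse} to obtain
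\[
\big(\sqrt{EU}-\sqrt{nV}\big)^2\le\sum_{j:\,p_j>0}\theta_jE\ln^2\frac{N_j'+1}{\theta_j}\le M .
\]
Hence $W/3\le EU+M\le7W$.

For $0\le k<n$ put $y=\ln((k+1)/\Lambda)$. Then $|\Delta g(k)|\le y^2+2|y|+2/(k+1)$, and $|y|\le\ln n=O(\sqrt M)$. By Eq.~\ref{eq:ES} and the proof of Proposition~\ref{pr:T}(a), $\Var U\le CM\,EU+CW\le CMW$. So, with probability at least $1-\eta$,
\[
|\hat W-(EU+M)|\le C_1\sqrt{MW}+W/12 .
\]
This gives the upper bound. If $M\le W/(12C_1)^2$, it also gives $\hat W\ge W/6$. Otherwise $\hat W\ge M>W/(12C_1)^2$.
\end{proof}

\section{Proof of Theorem 1}\label{app:th1}
The statement on the exact variance is Proposition~\ref{pr:T}(c).

\textit{Upper bound.} Fix $\eps\in(0,1/4)$ and define
\begin{equation}\label{eq:estimator}
\tilde H=\frac1n\Big(T-\frac{\hat B_++\hat B_-}{2}\Big).
\end{equation}
The error $n(\tilde H-H)$ is the sum of three terms: $T-ET$, the number $ET-nH-\frac12(B_++B_-)$, and $\frac12\sum_\pm(B_\pm-\hat B_\pm)$. The second term is at most $d+1$ in absolute value. By Propositions~\ref{pr:T} and~\ref{pr:bias},
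\begin{align*}
\big(n^2E(\tilde H-H)^2\big)^{1/2}&\le\sqrt{\Var T+(d+1)^2}+o\big(\sqrt{(1+\gamma^2)W}\big)\\
&\le(1+7\eps+o(1))\sqrt{(1+\gamma^2)W}.
\end{align*}
Since $\eps$ is arbitrary, $\limsup R/(1+\gamma^2)\le1$.

\textit{Lower bound.} Suppose that an estimator satisfies $n^2E_p(\tilde H-H)^2\le R'W(p)$ on $\cP_\rho$. Fix $\eps\in(0,1/4)$ and $A\ge1$. We use the priors of Proposition~\ref{pr:priors} with $t\in\mathcal I=[1-2A/\sqrt\mu,\,1]$. Let $\Phi_0=\frac12(\Phi_+(1)+\Phi_-(1))$. Since $\sqrt\mu\ln L=o(\sqrt M)$, Proposition~\ref{pr:priors}(b) gives
\[
\Phi_\pm(t)=\Phi_0\pm D+(t-1)\mu\ell+o(\sqrt{W_*})\qquad(t\in\mathcal I).
\]
Project $n\tilde H$ onto the smallest interval that contains all these values, and write the result as $\Phi_0+Y$. The projection does not increase the error under the priors. The interval has length $O(D+\sqrt{W_*})$. So replacing the law of the counts by $Q_t$ changes the risk by $o(D^2+W_*)$. Averaging over the two signs, we obtain for every $t\in\mathcal I$
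\begin{equation}\label{eq:lower}
(1+o(1))R'W_*\ge D^2+E_{Q_t}\big(Y-(t-1)\mu\ell\big)^2-o(D^2+W_*).
\end{equation}

We use the van Trees inequality \cite{GL} with the squared-cosine prior. It states that, on an interval of half-length $h$ where the Fisher information is at most $I_0$, every estimator of the parameter has Bayes quadratic risk at least $(I_0+\pi^2/h^2)^{-1}$. Here $h=A/\sqrt\mu$ and $I_0=(1+o(1))\mu$. We apply it to the estimator $1+Y/(\mu\ell)$ of $t$ and average Eq.~\ref{eq:lower} over $t$:
\[
(1+o(1))R'W_*\ge D^2+\frac{\mu\ell^2}{1+\pi^2/A^2}-o(D^2+W_*).
\]
Since $M=o(D^2)$, we have $D^2+\mu\ell^2\sim D^2+W_*$. Therefore
\[
R'\ge(1-o(1))\frac{1+(1-3\eps)^2\gamma^2}{1+\pi^2/A^2}.
\]
The error terms do not depend on the estimator. Letting $A\to\infty$ and $\eps\to0$ gives $\liminf R/(1+\gamma^2)\ge1$. \qed

\section{Proof of Theorem 2}\label{app:th2}
\textit{First lower bound.} We use Proposition~\ref{pr:priors}. Since $D=O(\mu)$ and $\Phi_+'/\mu\to\infty$, there is $t_0=1-o(1)$ with $\Phi_+(t_0)=\Phi_-(1)$. Under the prior $\Pi_{-,1}\otimes\Pi_{+,t_0}$ for $(p,q)$, we have $H(p)=H(q)$ exactly. Under $\Pi_{+,1}\otimes\Pi_{-,t_0}$, we have $n(H(p)-H(q))=2D(1+t_0)$, and hence
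\[
\frac{H(p)-H(q)}{\sqrt{\sigma^2(p)+\sigma^2(q)}}\ge(1-o(1))\frac{4D}{\sqrt{2W_*}}\ge(1-o(1))(1-3\eps)\,2\sqrt2\,\gamma .
\]
Under both priors, the law of the sufficient counts is within $o(1)$ of $Q_1\otimes Q_{t_0}$. So a test of level $\alpha$ has average power at most $\alpha+o(1)<1-\alpha$ under the second prior. Since $\eps$ is arbitrary, $r\ge(1-o(1))2\sqrt2\,\gamma$.

\textit{Second lower bound.} Let $a=1/2-\alpha$, and let $M'\in\{M-2,M-1\}$ be even. Let $p$ be uniform on the first $M'$ events. Let $q$ give half of these events probability $(1+y)/M'$ and the other half $(1-y)/M'$. Let $q'$ give event $M$ probability $a/n$ and equal $(1-a/n)q$ elsewhere. Then $H(q')=(1-a/n)H(q)+H_b(a/n)$. So $H(q')=H(p)$ exactly when
\[
H(p)-H(q)=\frac{H_b(a/n)-(a/n)\ln M'}{1-a/n}\sim\frac{a\ell}{n}.
\]
As $y\to0$, $H(p)-H(q)\sim y^2/2$ and $V(q)\sim y^2$. Since $\ell/n\to0$, we can choose $y$ to satisfy this equation, and then $W(p)+W(q)\le M+2\ell$. All three distributions belong to $\cP_\rho$.

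The samples from $q$ and $q'$ are within $a$ in total variation, and $(p,q')$ satisfies the null hypothesis. So a test of level $\alpha$ has power at most $\alpha+a<1-\alpha$ at $(p,q)$. Hence $r\ge(1-o(1))a\ell/\sqrt{M+2\ell}$.

\textit{Upper bound.} Assume that $\ell=O(\sqrt M)$ and fix $\eps\in(0,1/4)$. By Propositions~\ref{pr:T}, \ref{pr:bias} and~\ref{pr:scale}, there is a constant $C_0$, independent of $\eps$, such that with probability at least $1-\alpha/2$
\[
|T-ET|\le C_0\sqrt W,\qquad C_0^{-2}W\le\hat W\le C_0^2W,\qquad|\hat B_\pm-B_\pm|\le\eps(1+\gamma)\sqrt W .
\]
Take $\tilde H$ from Eq.~\ref{eq:estimator} and put
\[
\hat w=\frac{\hat B_+-\hat B_-}{2}+C_0(C_0+2+2\eps\gamma)\sqrt{\hat W}.
\]
On the event above,
\[
n|\tilde H-H|\le d+1+\big(C_0+\eps(1+\gamma)\big)\sqrt W\le\hat w\le\big((1+C_2\eps)\gamma+C_2\big)\sqrt W,
\]
where $C_2$ does not depend on $\eps$.

Compute these statistics for both samples, and reject when $n|\tilde H_1-\tilde H_2|>\hat w_1+\hat w_2$. The event above holds for both samples with probability at least $1-\alpha$. In that case the test does not reject if $H(p)=H(q)$, and it rejects if $n|H(p)-H(q)|>2(\hat w_1+\hat w_2)$. Since $\sqrt{W(p)}+\sqrt{W(q)}\le\sqrt{2(W(p)+W(q))}$, we obtain
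\[
r\le2\sqrt2\,\big((1+C_2\eps)\gamma+C_2\big)
\]
for all large $M$. As $\eps$ is arbitrary, the proof is complete. \qed
\end{appendices}

\end{document}
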